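# Learning vs earning beyond fifty percent censoring: A phase transition in the beta-Stacy bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian nonparametric bandits with right-censored responses have been studied through the form of their optimal strategies, which leaves open how much payoff is lost to censoring. We determine this loss for any number of arms with beta-Stacy or, more generally, neutral to the right priors, and for immediate or delayed responses. Under regularity conditions on the prior, and none on the censoring law, an explicit integral gives the minimal Bayes regret over $n$ stages up to logarithmic factors. With exponential base measures and exponential censoring, the regret is polylogarithmic if at most half of the responses of each arm are censored, and grows like a power of $n$ otherwise. For homogeneous priors we find the exact order below, at and above this transition. Above it, we also obtain the exact asymptotics of the regret of the Gittins index policy.

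**MSC 2020 subject classifications:** Primary 62C10; secondary 62L05, 62N01, 60G51.

## 1. Introduction

### 1.1. Problem description

Subjects arrive in sequence, and each is assigned to one of $K\ge2$ treatments, or arms. Under arm $i$, lifetimes have an unknown survival function $S^i$ with mean $\mu^i$, and $S^1,\dots,S^K$ are independent a priori. The payoff is the sum of the lifetimes. However, a lifetime is seen only up to an independent censoring time, whose survival function is $G^i$.

Someone who knew the $S^i$ would earn $n\,\mathbb E\max_i\mu^i$ from $n$ subjects. The optimal Bayesian strategy earns less. The shortfall $R_n$, the *minimal Bayes regret*, is the price of learning. We ask how it depends on censoring.

### 1.2. Related literature

Clayton and Berry (1985) and Chattopadhyay (1994) introduced bandits with Dirichlet process priors, and Yu (2011) proved monotonicity properties of their value. Peluso, Mira and Muliere (2017) brought censoring into this theory through the beta-Stacy process of Walker and Muliere (1997), and studied break-even observations. They pointed to neutral to the right (NTR) priors (Doksum 1974), more than two arms, the Gittins index and the delayed responses of Eick (1988) as further directions. These papers do not estimate $R_n$.

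For one-parameter exponential families with smooth priors, Lai (1987) proved that $R_n\sim C(\log n)^2$. For Dirichlet priors and uncensored sub-Gaussian rewards, Vashishtha and Maillard (2025) bound the Bayes regret of posterior sampling by $O(\sqrt n)$. Vashishtha and Maillard (2026) observe that an unbounded base measure lengthens the exploration of that algorithm.

Other work on censored bandits treats threshold rewards (Abernethy, Amin and Zhu 2016), proportional hazards (Wu and Wager 2022; Xu, Lu and Song 2026), or survival at a fixed time with the probability of being at risk bounded below (Cui and Papanicolaou 2026). Our difficulty is a different one: the mean depends on the far tail, which censoring hides. In estimation this difficulty is classical. For a fixed exponential lifetime under exponential censoring, the asymptotic variance of the Kaplan–Meier mean is finite only if less than half of the data are censored (see Gill 1983; Stute 1995).

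We borrow several devices:

- elimination in doubling rounds (Auer and Ortner 2010), with confidence levels of order $\log(n/m)$ (Lai 1987);
- inverse censoring weights (Koul, Susarla and Van Ryzin 1981);
- the lower bound dichotomy of Lai and Robbins (1985);
- exponential tilting combined with renewal theory, as used for perpetuities (Goldie 1991).

### 1.3. Our contribution

Our first result (Theorem 4.3) holds for all regular NTR priors and all censoring laws. Up to powers of $\log n$, the regret $R_n$ equals

$$V_n=\sum_{i=1}^K\mathbb E\int_0^\infty\min\Big\{nS^i(t)^2,\ \frac{S^i(t)}{G^i(t)}\Big\}\,dt .$$

Suppose that the base measure and the censoring law of an arm are exponential, with rates $\lambda$ and $\kappa$. A response is then censored with prior probability $p=\kappa/(\kappa+\lambda)$. Whatever the strength of the prior, the regret is polylogarithmic if and only if $p\le1/2$ for every arm (Corollary 4.4).

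Our second result (Theorem 5.3) closes the logarithmic gap for homogeneous priors, for which $\mathbb E S(t)^r=e^{-t\Phi(r)}$. The exact order of $R_n$ is the largest over the arms of the following.

| Censoring | Order $\varphi(n)$ | Exponent |
|---|---|---|
| $0<p<1/2$ | $(\log n)^{2+\theta}/(\log\log n)^{1+\theta}$ | $\Phi(\theta)=\kappa$ |
| $p=1/2$ | $(\log n)^4/(\log\log n)^2$ | |
| $p>1/2$ | $n^\gamma$ | $\Phi(1+\gamma)=\kappa(1-\gamma)$ |

For these priors, then, Lai's $(\log n)^2$ law fails at every positive censoring rate. Both results also hold with delayed responses. Their upper bounds come from one strategy, which does not need to know the censoring law.

Our third result (Theorem 5.6) concerns geometric discounting with $p>1/2$. The rescaled regret of the optimal policy converges, and the limit is a sum of contributions from one-armed problems.

### 1.4. A motivating example

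The following informal picture guides the proofs. Consider a trial that loses patients to follow-up at a constant rate. With $n$ patients, almost nobody is seen beyond the age $t$ at which $S(t)G(t)\approx1/n$. The mean therefore stays uncertain by about $S(t)$. A rival treatment is this close with prior probability about $S(t)$, and a wrong choice then costs about $nS(t)$. The regret is thus at least of order $n\mathbb E S(t)^2$. This expectation is dominated by rare treatments with unusually many long survivors.

### 1.5. Outline of the paper

Section 2 describes the priors, and Section 3 the bandit problem and our strategy. Sections 4 and 5 treat general and homogeneous priors. Section 6 gives examples and Section 7 concludes. One lemma on the prior is proved in the Appendix.

## 2. Neutral to the right preliminaries

### 2.1. Definition and examples

**Definition 2.1.** For $t\ge0$, let $\lambda(t)>0$ and let $\pi_t$ be a probability density on $(0,1)$. Let $\{(t_j,q_j)\}$ be a Poisson process on $(0,\infty)\times(0,1)$ with intensity

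$$\lambda(t)\,\frac{\pi_t(q)}{1-q}\,dq\,dt, \tag{1}$$

and put $S(t)=\prod_{t_j\le t}q_j$. This NTR prior is *regular*, with constant $b\ge1$, if:

- (R1) $1/b\le\lambda(t)\le b$ for all $t$;
- (R2) $\pi_t(q)\le b$ whenever $q\ge1/2$, and $\pi_t(q)\ge q^b/b$ whenever $t\le1$;
- (R3) for each integer $j\ge0$, the densities $\pi_t$, $j\le t\le j+1$, have a common majorant with integral at most $b$.

It is *homogeneous* if, in addition, $\lambda$ and $\pi$ do not depend on $t$.

All priors below are regular. Since $\mathbb ES(t)=\exp(-\int_0^t\lambda)=:S_0(t)$, the function $\lambda$ is the hazard rate of the base measure.

The continuous beta-Stacy process $BS(\alpha,\beta)$ is the case $\pi_t(q)=\beta(t)q^{\beta(t)-1}$, with $d\alpha=\lambda\beta\,dt$. It is regular when (R1) holds, $\beta$ is bounded and $\log\beta$ is Lipschitz. This includes the Dirichlet process, where $\beta=MS_0$, and the homogeneous case of constant $\lambda$ and $\beta$. The prior under which $-\log S$ is a gamma subordinator is also homogeneous.

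### 2.2. The random mean

Let $(\mathcal F_t)$ be the filtration of $S$, and put

$$A_t=\int_0^tS(z)\,dz,\qquad \mu_t=\int_t^\infty\frac{S(z)}{S(t)}\,dz,\qquad \mu=\mu_0=A_t+S(t)\mu_t .$$

The residual path $S(t+\cdot)/S(t)$ is independent of $\mathcal F_t$. By the strong Markov property, bounds on it that are uniform in $t$ also hold conditionally on $\mathcal F_\tau$ at a finite stopping time $\tau$.

We write $c,C$ for positive constants that may change from line to line. For a homogeneous prior,

$$\Phi(r)=\lambda\int_0^1\frac{1-q^r}{1-q}\,\pi(q)\,dq .$$

This function is increasing and strictly concave, with $\Phi(0)=0$ and $\Phi(1)=\lambda$. By (R2), $\Phi(r)\ge c\log r$. Minkowski's inequality gives, for $r\ge2$,

$$\|\mu_t\|_r\le br\quad\text{in general},\qquad \|\mu_t\|_r\le \frac r{\Phi(r)}\le\frac{Cr}{\log r}\quad\text{if homogeneous}. \tag{2}$$

**Lemma 2.2.** *The following hold, with constants that depend on the prior only through $b$.*

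*(a) For $t\ge0$ and $z\ge1$, $\mathbb P\{S(t+z)\ge S(t)/2\}\ge\exp(-Cz\log 2z)$.*

*(b) The mean $\mu$ has a density that is at most $C$ everywhere, and at least $c(B)>0$ on $[1/B,B]$ for every $B\ge1$.*

The proof is in the Appendix. For homogeneous priors, the density was studied by Carmona, Petit and Yor (1997).

### 2.3. Posterior properties

A *record* consists of the minimum $T$ of a lifetime and its censoring time, together with an indication of whether $T$ is exact. We write $H(t)=S(t)G(t)=\mathbb P(T>t\mid S)$.

**Theorem 2.3** (Ferguson and Phadia 1979; Hjort 1990). *Given finitely many records, let $Y(t)$ be the number with $T>t$. A posteriori, $S$ is a product of the following independent factors:*

- *those of a Poisson process whose intensity is (1) multiplied by $q^{Y(t)}$;*
- *one factor at each exact value $t$, with density proportional to $(1-q)^{d-1}q^y\pi_t(q)$, where $d$ is the multiplicity of $t$ and $y$ is the number of subjects known to outlive $t$.*

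In particular, the posterior does not involve $G$. The next lemma says that a few subjects at risk cannot rule out a long residual life.

**Lemma 2.4.** *Let the prior be homogeneous, let $x\ge1$, and let $\ell\ge1$ be an integer. If $Y(t)\le\ell$, then*

$$\mathbb P(\mu_t\ge4x\mid\text{records},\mathcal F_t)\ge\exp(-C\ell-Cx\log2x).$$

*Proof.* By Theorem 2.3, conditioning on $\mathcal F_t$ has no effect. Let $Q_1,\dots,Q_J$ be the factors at exact values beyond $t$, in time order, with parameters $(d_j,y_j)$. Then $\sum_jd_j\le\ell$ and $y_j\ge d_{j+1}+\dots+d_J$.

Split the normalizing integral of a factor at $q=1/2$. By (R2) it is at most $2^{-y}+b2^b\,\mathrm B(y+b+1,d)$, where $\mathrm B$ is the beta function. Moreover $\mathrm B(y+b+1,d)\ge2^{-y-b-d}/d$. Hence the density of $Q_j$ is at least $C^{-d_j}$ times the $\mathrm{Beta}(y_j+b+1,d_j)$ density.

A product of independent $\mathrm{Beta}(r,d)$ and $\mathrm{Beta}(r+d,d')$ variables is $\mathrm{Beta}(r,d+d')$. So the product of our beta variables is stochastically larger than $\mathrm{Beta}(1,\ell)$, and $\mathbb P(\prod_jQ_j\ge1/2)\ge(2C)^{-\ell}$.

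The Poisson part is a thinning of the prior process. By Lemma 2.2(a), its product over $(t,t+16x]$ is at least $1/2$ with probability at least $\exp(-Cx\log2x)$. When both events occur, $\mu_t\ge4x$. □

## 3. The censored multi-armed bandit problem

### 3.1. Problem formulation

Each arm carries a sequence of records that are i.i.d. given $S^i$. The $j$-th subject assigned to the arm receives its $j$-th record. Censoring times take values in $[0,\infty]$, and the value $0$ represents a missing response. A strategy, possibly randomized, selects the arm $\Gamma_k$ at stage $k$ from the earlier records. Put $\mu^*=\max_i\mu^i$ and $\mu^{-i}=\max_{j\ne i}\mu^j$. Then

$$R_n=\inf_\Gamma\ \mathbb E\sum_{k=1}^n(\mu^*-\mu^{\Gamma_k}),$$

which is nondecreasing in $n$. The density $f^{-i}$ of $\mu^{-i}$ inherits the bounds of Lemma 2.2(b).

In the *delayed* problem, subject $k$ enters at calendar time $kh$, for a fixed $h>0$. At a later stage $k'$, that subject's record is further censored at $(k'-k)h$. Less is known at each stage, so the minimal regret $R_n^{\rm del}$ is at least $R_n$.

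Throughout, $L=\log n$ and $\mathcal D$ is the set of powers of two in $[1,n]$. We drop the index $i$ when discussing one arm. Up to and including Theorem 4.3, $n\ge3$ and constants depend only on $b$, $K$ and $h$. Afterwards $n$ is large, and constants may depend on the priors and the censoring rates.

### 3.2. A strategy based on posterior intervals

For a compact interval $I$ of length $|I|$, define the loss

$$\mathcal L_m(I,\mu)=m\min\{|I|^2,1+\mu\}+n\,\mathrm{dist}(\mu,I)^2 .$$

Let $I^i_m$ minimize, to within $1/n$, the posterior expected loss given the first $m$ records of arm $i$. Using rational endpoints makes this choice measurable.

**Definition 3.1.** Let $m_0\ge1$ be the least power of two with $m_0h\ge3bL$. The *elimination strategy* starts with all arms active, and assigns $m_0$ subjects to each. Then, for $m=m_0,2m_0,4m_0,\dots$, until stage $n$ is reached:

1. It assigns $m$ more subjects to each active arm.
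2. It discards each active arm $i$ for which $I^i_m$ lies strictly to the left of $I^j_m$ for some active $j$.

**Proposition 3.2.** *With immediate or delayed responses, the regret of this strategy is at most*

$$CL+C\sum_i\sum_{m\in\mathcal D}\inf_I\mathbb E\mathcal L_m(I,\mu^i),$$

*where the infimum is over intervals computed from $m$ records of arm $i$.*

*Proof.* Each subject used in a comparison has been followed for a time of at least $3bL$. The probability that one of the first $n$ lifetimes of some arm exceeds $3bL$ is at most $Kn^{-2}$. Outside this event, delay changes no decision. By Cauchy–Schwarz, the event contributes at most $C$ to the regret. So we may assume immediate responses.

Put $\Delta_{ij}=|\mu^i-\mu^j|$ and $d^i_m=\mathrm{dist}(\mu^i,I_m^i)$. If $i$ and $j$ both survive comparison $m$, their intervals meet, so $\Delta_{ij}\le|I^i_m|+|I^j_m|+d^i_m+d^j_m$. Each then receives at most $2m$ subjects before the next comparison.

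If $i$ is discarded, its interval lies to the left of that of an active arm $j$ with the largest left endpoint. This arm survives, and $\mu^i-\mu^j\le d^i_m+d^j_m$.

The regret at a stage is the gap to the best active arm plus the earlier decreases of the best active mean. The total regret is therefore at most

$$2Km_0\mu^*+C\sum_{m\in\mathcal D}\sum_{i\ne j}\Delta_{ij}\big(m\mathbf 1\{\Delta_{ij}\le4|I^i_m|\}+n\mathbf 1\{\Delta_{ij}\le4d^i_m\}\big). \tag{3}$$

Condition on arm $i$. By Lemma 2.2(b) for $\mu^j$, the conditional mean of $\Delta_{ij}\mathbf 1\{\Delta_{ij}\le z\}$ is at most $C\min\{z^2,1+\mu^i\}$. The claim follows from the choice of $I_m^i$. □

### 3.3. Intervals for a censored mean

To apply Proposition 3.2, it is enough to exhibit one good interval, and this interval may use $G$. For $\eta>0$, with the convention $1/0=\infty$, put

$$w=\int_0^\infty S\min\{1,\sqrt{\eta/H}\}\,dt,\qquad s=\min\Big\{1,\ \inf_{t\ge0}\frac{H(t)+\eta}{G(t)}\Big\}.$$

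**Proposition 3.3.** *Let $\ell\ge4$ be an integer, $\eta=\ell/m$, and $x\ge\max\{1,\sup_t\|\mu_t\|_\ell\}$. There is an interval $J$, computed from $m$ records, such that*

$$\mathbb E(|J|^2\mid S)\le C(w^2+x^2s^2),\qquad \mathbb E\,\mathrm{dist}(\mu,J)^2\le Ce^{-\ell/2}\,\mathbb E(w^2+s^2).$$

*Proof.* Let $\hat H=Y/m$. Define $\hat s$ like $s$, with $\hat H$ in place of $H$, and put

$$\hat\mu=\int_{\{\hat H\ge\eta\}}\frac{\hat H}G\,dt,\qquad \hat w=\int_{\{\hat H\ge\eta\}}\frac{\sqrt{\eta\hat H}}G\,dt .$$

*Moments.* In this step, norms are conditional on $S$, so that $Y(t)$ is binomial with parameters $m$ and $H(t)$. For $Y\ge\ell$ we have $Y^\ell\le e^\ell Y(Y-1)\cdots(Y-\ell+1)$. Hence $\|\hat H\mathbf 1\{\hat H\ge\eta\}\|_\ell\le eH$. The moment form of Bernstein's inequality gives $\|\hat H-H\|_\ell\le C(\sqrt{\eta H}+\eta)$. Using the first bound when $H\le\eta$ and the second otherwise,

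$$\|\hat H\mathbf 1\{\hat H\ge\eta\}-H\|_\ell\le C\min\{H,\sqrt{\eta H}\}.$$

Also, $\|(\eta\hat H)^{1/2}\mathbf 1\{\hat H\ge\eta\}\|_2\le\min\{eH,\sqrt{\eta H}\}$ and $\|\hat H+\eta\|_2\le2(H+\eta)$. With Minkowski's inequality, these give

$$\|\hat\mu-\mu\|_\ell\le C_1w,\qquad\|\hat w\|_2\le ew,\qquad\|\hat s\|_2\le2s . \tag{4}$$

Let $J$ have centre $\hat\mu$ and radius $72C_1(\hat w+x\hat s)$. The first claim follows.

*Coverage.* Put $\tau=\inf\{t:H(t)\le8\eta\}$ and consider the events

$$E_1=\{|\hat\mu-\mu|\le3C_1w\},\quad E_2=\{\hat H\ge H/2\text{ on }[0,\tau)\},\quad E_3=\{\mu_\tau\le3x\}.$$

Markov's inequality bounds both $\mathbb P(E_1^c\mid S)$ and $\mathbb P(E_3^c\mid\mathcal F_\tau)$ by $e^{-\ell}$. The uniform empirical distribution function $U_m$ satisfies $\mathbb P\{\inf_{z_0\le z\le1}U_m(z)/z\le1/2\}\le e^{-mz_0/8}$ (Wellner 1978). So $\mathbb P(E_2^c\mid S)\le e^{-\ell}$.

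On $E_2$, the ratio $(\hat H+\eta)/G$ is at least $S(\tau)/2$ before $\tau$. From $\tau$ on, it is at least $\eta/G(\tau)\ge S(\tau)/8$. Thus $S(\tau)\le8\hat s$ on $E_2$. The same argument shows that $S(\tau)\le8s$ always.

Let $w'$ be the part of $w$ that comes from $[0,\tau)$. It is $\mathcal F_\tau$-measurable, and $w\le w'+S(\tau)\mu_\tau$. On $E_2\cap E_3$ this gives $w\le\sqrt2\,\hat w+24x\hat s$. Hence $\mu\in J$ on $E_1\cap E_2\cap E_3$.

Elsewhere we use $\mathrm{dist}(\mu,J)\le|\hat\mu-\mu|$. By (4) and Cauchy–Schwarz, $E_1^c\cup E_2^c$ contributes at most $Ce^{-\ell/2}\mathbb Ew^2$. By (4), (2) and Cauchy–Schwarz given $\mathcal F_\tau$, the event $E_3^c$ contributes at most

$$C\,\mathbb E[w^2;E_3^c]\le Ce^{-\ell/2}\,\mathbb E[w'^2+S(\tau)^2].$$

The second claim follows. □

Combining the two propositions, any choice $\ell=\ell_m\ge4+2\log(n/m)$ gives

$$R_n^{\rm del}\le CL+C\sum_i\sum_{m\in\mathcal D}m\,\mathbb E\big[w^2+\min\{x^2s^2,1+\mu\}\big], \tag{5}$$

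where each summand refers to arm $i$ and to $\eta=\ell_m/m$.

## 4. Bandit regret with general neutral to the right processes

### 4.1. Size of the intervals

Put $v(\eta)=\mathbb E\int_0^\infty S^2\min\{1,\eta/H\}\,dt$, so that $V_n=\sum_inv^i(1/n)$. By Lemma 2.2(a), $v(1/n)\ge c/n$.

**Proposition 4.1.** *For every $\eta>0$, $\mathbb Es^2\le Cv(\eta)$. If $\eta\ge1/n$, then also $\mathbb Ew^2\le CLv(\eta)$.*

*Proof.* Let $\tau=\inf\{t:H(t)\le\eta\}$ and $F\{t\}=S(t-)-S(t)$, with $S(0-)=1$. Evaluating the definition of $s$ just before $\tau$ and at $\tau$ gives $s\le2\min\{S(\tau-),\eta/G(\tau)\}$. Consequently

$$s^2\le8S(\tau)^2+8\sum_tF\{t\}\min\{S(t-),\eta/G(t)\}.$$

The compensator of the jumps $F\{t\}$ is $\lambda(t)S(t)\,dt$, so the sum has mean at most $bv(\eta)$. By Lemma 2.2(a), $\mathbb ES(\tau)^2\le C\,\mathbb E\int_\tau^{\tau+1}S^2dt$. This is at most $Cv(\eta)$, because $H\le\eta$ after $\tau$.

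For $w$, apply Cauchy–Schwarz on $[0,t_n]$, where $t_n=2bL$. The rest of the integral is at most $S(t_n)\mu_{t_n}$, whose second moment is at most $Cn^{-2}$. □

### 4.2. Cost of the unseen tail

**Proposition 4.2.** *For any arm $i$, any finite stopping time $\tau$ of its filtration, and all $m\ge1$ and $B\ge1$,*

$$R_m\ge c(B)\,m\,\mathbb E\big[S(\tau)^2;\ H(\tau)\le1/m,\ 1/B\le A_\tau\le B\big].$$

*Proof.* Let $\mathcal H$ be generated by $\mathcal F_\tau$, the other arms and their records, the randomization of the strategy, and the first $m-1$ records of arm $i$ observed only through time $\tau$. Given $S$, the law of these shortened records depends only on the path up to $\tau$. So $\mu_\tau$ has the same law given $\mathcal H$ as given $\mathcal F_\tau$.

Let $E\in\mathcal H$ be the event that none of the $m-1$ records has $T>\tau$. On $E$, all $m$ decisions are determined by $\mathcal H$. If $H(\tau)\le1/m$, then $\mathbb P(E\mid S)\ge1/e$.

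Put $y=(\mu^{-i}-A_\tau)/S(\tau)$. Choosing arm $i$ costs $S(\tau)(y-\mu_\tau)^+$, and choosing any other arm costs at least $S(\tau)(\mu_\tau-y)^+$. Suppose that $b+1\le y\le b+2$. Then both costs have conditional mean at least $cS(\tau)$: the first because $\mathbb E\mu_t\le b$, and the second by Lemma 2.2(a).

Finally, if $1/B\le A_\tau\le B$, the lower bound on $f^{-i}$ shows that this range of $y$ has probability at least $c(B)S(\tau)$ given arm $i$. □

### 4.3. Order of the regret and the transition at one half

**Theorem 4.3.** *For regular priors, arbitrary censoring laws and all $n\ge3$,*

$$c\,(\log n)^{-b-5}\,V_n\le R_n\le R_n^{\rm del}\le C(\log n)^4\,V_n .$$

*The constants do not depend on the censoring laws.*

*Proof.* In (5), take $\ell=4+\lceil2L\rceil$ and $x=b\ell$. Since $mv(\ell/m)\le\ell nv(1/n)$, Proposition 4.1 gives

$$\sum_{m\in\mathcal D}m\,\mathbb E(w^2+x^2s^2)\le CL^4\,nv(1/n). \tag{6}$$

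This proves the upper bound.

For the lower bound, fix an arm and put $g(t,z)=\min\{nz^2,z/G(t)\}$. This function is nondecreasing in both arguments, $g(1,1)\ge1$, and $g(t,rz)\ge r^2g(t,z)$ for $r\le1$. Let $t_n=2bL$. The integral of $\mathbb Eg(t,S(t))$ over $[0,1]\cup[t_n,\infty)$ is at most $Cg(1,1)$, and its integral over $[1,2]$ is at least $cg(1,1)$. Hence some $t\in[1,t_n]$ satisfies

$$\mathbb Eg(t,S(t))\ge c\,nv(1/n)/L .$$

Let $E\in\mathcal F_1$ be the event that exactly one Poisson point falls in $(\frac12,1]\times[\frac1{2t_n},\frac1{t_n}]$, and that the other factors up to time 1 have product at least $1/2$. By (R1), (R2) and Lemma 2.2(a), $\mathbb P(E)\ge cL^{-b-1}$. On $E$ we have $1/4\le A_t\le2$ and $S(1)\ge1/(4t_n)$. The ratio $S(t)/S(1)$ is independent of $E$ and at least $S(t)$, so

$$\mathbb E[g(t,S(t));E]\ge cL^{-b-3}\,\mathbb Eg(t,S(t)).$$

On the other hand, $g(t,S(t))\le2\sum_{m\in\mathcal D}mS(t)^2\mathbf 1\{H(t)\le1/m\}$. Proposition 4.2 with $\tau=t$, together with $R_m\le R_n$, bounds the left side by $CLR_n$. □

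**Corollary 4.4.** *Suppose that arm $i$ has constant base hazard $\lambda^i$, and that $G^i(t)=e^{-\kappa^it}$. Let $p=\max_i\kappa^i/(\kappa^i+\lambda^i)$.*

*(a) If $p\le1/2$, then $R_n^{\rm del}\le C(\log n)^5$.*

*(b) If $p>1/2$, then $n^{2p-1}(\log n)^{-C}\le R_n\le R^{\rm del}_n\le n^{2-1/p}(\log n)^C$.*

*(c) If $p>1/2$ and the priors are Dirichlet processes, then $R_n\ge n^{2-1/p}(\log n)^{-C}$.*

*Proof.* For each arm,

$$\int_0^\infty\mathbb E[S^2]\min\{n,1/G\}\,dt\le nv(1/n)\le\int_0^\infty S_0\min\{n,1/G\}\,dt. \tag{7}$$

The right side has order $1$, $L$ or $n^{1-\lambda/\kappa}$, according as $\kappa<\lambda$, $\kappa=\lambda$ or $\kappa>\lambda$. This gives the upper bounds. For a Dirichlet process of mass $M$, $\mathbb E[S^2]\ge S_0/(M+1)$, which gives (c).

For the lower bound in (b), take an arm that attains $p$. Let $\mathbb P_1$ have density $S(t)e^{\lambda t}$ on $\mathcal F_t$. This change of measure multiplies (1) by $q$. Since $q\log(1/q)\le1-q$, we have $\mathbb E_1[-\log S(t)]\le\lambda t$. Markov's inequality then gives $\mathbb P_1\{S(t)\ge e^{-\lambda t-1}\}\ge1/(1+\lambda t)$. So, for $t\le t_0=L/(\kappa+\lambda)$,

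$$\mathbb E\min\{nS(t)^2,S(t)/G(t)\}=e^{(\kappa-\lambda)t}\,\mathbb E_1\min\{nH(t),1\}\ge c\,e^{(\kappa-\lambda)t}/L .$$

Integrating over $[t_0-1,t_0]$ gives $V_n\ge cn^{2p-1}/L$. □

## 5. Bandit regret with homogeneous processes

### 5.1. Framework setting

Now each arm has a homogeneous prior, and $G(t)=e^{-\kappa t}$ with $\kappa>0$. The priors and rates may differ between arms.

- If $\kappa\le\lambda$, define $\theta\in(0,1]$ by $\Phi(\theta)=\kappa$, and put $\gamma=0$.
- If $\kappa>\lambda$, define $\gamma\in(0,1)$ by $\Phi(1+\gamma)=\kappa(1-\gamma)$.

Let $\varphi^i(n)$ be the order listed for arm $i$ in Section 1.3.

For $r>0$, let $\mathbb P_r$ be the law under which (1) is multiplied by $q^r$. At a bounded stopping time $\tau$, its density on $\mathcal F_\tau$ is $S(\tau)^re^{\tau\Phi(r)}$. In particular,

$$\frac{d\mathbb P_\theta}{d\mathbb P}=\frac{S(\tau)^\theta}{G(\tau)}\quad(\kappa\le\lambda),\qquad\frac{d\mathbb P_{1+\gamma}}{d\mathbb P}=S(\tau)^2H(\tau)^{\gamma-1}\quad(\kappa>\lambda). \tag{8}$$

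Under $\mathbb P_r$, the mean $\mu$ is integrable, and $-\log S$ and $-\log H$ are non-lattice subordinators with finite mean. We use three standard facts about such subordinators (Bertoin, van Harn and Steutel 1999; Kyprianou 2014, Chapter 5).

- (S1) The expected time spent in an interval of unit length is bounded, uniformly in the interval.
- (S2) The overshoot over a level $z$ is tight as $z\to\infty$.
- (S3) If the drift is positive, as it is for $-\log H$, the probability of zero overshoot tends to a positive limit.

### 5.2. Upper bound

**Proposition 5.1.** $R_n^{\rm del}\le C\max_i\varphi^i(n)$.

*Proof.* We bound the contribution of one arm to (5). Let $\zeta=(1-\gamma)/2$. Strict concavity gives $\Phi(1-\zeta)>\Phi(1+\gamma)/2\ge\kappa\zeta$, so the mean of $SH^{-\zeta}$ decays exponentially. Since $\zeta\le1/2$, the part of $w$ beyond $t$ has mean at most $CS(t)\min\{1,(\eta/H(t))^\zeta\}$ given $\mathcal F_t$. Expanding the square,

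$$\mathbb Ew^2\le C\,\mathbb E\int_0^\infty S^2\min\{1,(\eta/H)^{1-\gamma/2}\}\,dt. \tag{9}$$

*Case $\kappa>\lambda$.* By (8) and (S1), the expectation on the right of (9) is

$$\eta^{1-\gamma}\,\mathbb E_{1+\gamma}\int_0^\infty\min\{(H/\eta)^{1-\gamma},(H/\eta)^{-\gamma/2}\}\,dt\le C\eta^{1-\gamma}.$$

It also dominates $v(\eta)$, so $\mathbb Es^2\le C\eta^{1-\gamma}$. Take $\ell_m=4+\lceil2\log(n/m)\rceil$ and $x=b\ell_m$. Then

$$\sum_{m\in\mathcal D}m\,\mathbb E(w^2+x^2s^2)\le C\sum_{m\in\mathcal D}m^\gamma\ell_m^3\le Cn^\gamma. \tag{10}$$

*Case $\kappa\le\lambda$.* Take $\ell=4+\lceil2L\rceil$ and, by (2), $x=CL/\log L$. By (9) and (7), $\sum_mm\mathbb Ew^2$ is $O(L^2)$ if $\kappa<\lambda$ and $O(L^3)$ if $\kappa=\lambda$. In both cases it is $o(\varphi(n))$.

With $\tau=\inf\{t:H(t)\le\eta\}$, we have $s\le2\eta e^{\kappa\tau}$. So either $s\le C\eta$, or $\tau>1$ and $\min\{S(t),\eta e^{\kappa t}\}\ge cs$ throughout $[\tau-1,\tau)$. Therefore

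$$\min\{x^2s^2,1+\mu\}\le C\min\{1+\mu,x^2\eta^2\}+C\int_0^\infty\min\{x^2S^2,1+\mu,x^2\eta^2e^{2\kappa t}\}\,dt .$$

Multiply by $m$ and sum, using $\sum_{m\in\mathcal D}m\min\{P^2,Q^2/m^2\}\le4PQ$ for $P,Q>0$. The first term contributes at most $Cx\ell$ in mean. The summed integrand is at most

$$4x\ell\,e^{\kappa t}\min\{xS(t),\sqrt{1+\mu}\}. \tag{11}$$

If $\kappa=\lambda$, then (11) has mean at most $4x^2\ell$. Use this for $t\le2bL$, and use the cruder bound $2nx^2S(t)$ for larger $t$. The total is at most $Cx^2\ell L\le C\varphi(n)$.

If $\kappa<\lambda$, bound the minimum in (11) by $(1+A_t+\mu_t)\min\{xS(t),1\}$, and integrate out $\mu_t$. By (8), the expected integral of (11) is at most

$$C\ell x^{1+\theta}\,\mathbb E_\theta\int_0^\infty(1+A_t)\min\{(xS)^{1-\theta},(xS)^{-\theta}\}\,dt .$$

Since $0<\theta<1$, (S1) shows that the integral of this minimum from any time on has bounded conditional mean. Write $A_t$ as an integral and apply Fubini's theorem. The last expectation is then at most $C(1+\mathbb E_\theta\mu)$, and the total is at most $C\ell x^{1+\theta}\le C\varphi(n)$. □

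### 5.3. Lower bound and exact order

**Proposition 5.2.** *For every arm $i$, $R_n\ge c\varphi^i(n)$.*

*Proof.* Suppose first that $\kappa>\lambda$, and let $\tau=\inf\{t:H(t)\le1/n\}$. Proposition 4.2 and (8) give

$$R_n\ge c(B)\,n^\gamma\,\mathbb E_{1+\gamma}\big[(nH(\tau))^{1-\gamma};\ 1/B\le A_\tau\le B\big].$$

As $n\to\infty$, $A_\tau\to\mu\in(0,\infty)$. By (S2), the expectation stays away from zero if $B$ is large.

Now let $\kappa\le\lambda$. Put $\ell=\lfloor\varepsilon L\rfloor$ and $x=\varepsilon L/\log L$, with $\varepsilon$ so small that the bound in Lemma 2.4 is at least $n^{-1/4}$. Fix a strategy. Let $\mathcal R=\sum_{k\le n}(\mu^*-\mu^{\Gamma_k})$, and let $N$ be the number of subjects assigned to arm $i$.

For $t>0$, put $m_t=\lfloor\ell/(4H(t))\rfloor$, and let $Y_t$ count those of the first $m_t$ records that have $T>t$. For a constant $B$ to be chosen, define

$$E_t=\{xS(t)\le1,\ \ H(t)\ge n^{-1/4},\ \ 1/B\le A_t\le B,\ \ 2xS(t)\le\mu^{-i}-A_t\le3xS(t)\}$$

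and $Z_t=m_t\,xS(t)\mathbf 1_{E_t}$. Then $Z_t\le\ell n^{1/4}$, and $Z_t=0$ for $t>L/(4\kappa)$.

*Exploring too little.* Condition on $\mathcal F_t$, the other arms and their records, the randomization, and the first $m_t$ records of arm $i$. This determines the event $E_t\cap\{N<m_t,\ Y_t\le\ell\}$. On that event, Lemma 2.4 gives $\mu_t\ge4x$ with conditional probability at least $n^{-1/4}$. In that case $\mu-\mu^{-i}\ge xS(t)\ge n^{-1/4}$, while at least $n/2$ subjects receive other arms. So the event has probability at most $2n^{-1/2}\mathbb E\mathcal R$, and

$$\int_0^\infty\mathbb E[Z_t;\ N<m_t,\ Y_t\le\ell]\,dt\le CL^2n^{-1/4}\,\mathbb E\mathcal R. \tag{12}$$

*Exploring enough.* Let $\Delta=\mu^{-i}-\mu$, and let $\mathcal T$ be the set of $t$ for which $E_t$ occurs and $\mu_t\le4/\lambda$. For large $n$, each $t\in\mathcal T$ satisfies $xS(t)\le\Delta\le3xS(t)$. So $S$ varies on $\mathcal T$ by a factor of at most 3. For each $t\in\mathcal T$, the set $\mathcal T\cap[t,\infty)$ therefore has measure at most $3\mu_t$. Hence $\mathcal T$ has measure at most $12/\lambda$. If $t\in\mathcal T$ and $N\ge m_t$, then $Z_t\le N\Delta\le\mathcal R$. Thus

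$$\int_0^\infty\mathbb E[Z_t;\ N\ge m_t,\ \mu_t\le4/\lambda]\,dt\le(12/\lambda)\,\mathbb E\mathcal R. \tag{13}$$

*Conclusion.* Given $\mathcal F_t$ and $\mu^{-i}$, each of the events $\{Y_t>\ell\}$ and $\{\mu_t>4/\lambda\}$ has probability at most $1/4$, by Markov's inequality. So (12) and (13) imply $\mathbb E\mathcal R\ge c\int\mathbb EZ_t\,dt$. Integrating over $\mu^{-i}$ and applying (8),

$$\mathbb E\mathcal R\ge c(B)\,\ell x^2\,\mathbb E_\theta\int_0^\infty S^{1-\theta}\,\mathbf 1\{xS\le1,\ H\ge n^{-1/4},\ 1/B\le A_t\le B\}\,dt .$$

Let $\sigma=\inf\{t:xS(t)\le1\}$. By the law of large numbers, $\sigma$ has order $\log x$ under $\mathbb P_\theta$. Using also (S2), we can fix $B$ large and $c_1$ small so that, with $\mathbb P_\theta$-probability at least $1/2$,

$$1/B\le A_\sigma\le\mu\le B,\quad S(\sigma+1)\ge\frac1{Bx},\quad\sigma+1\le\frac{c_1L}2,\quad H(c_1L)\ge n^{-1/4}.$$

On this event the last integral is at least $(Bx)^{\theta-1}$, and it is at least $c_1L/2$ if $\theta=1$. Hence $\mathbb E\mathcal R\ge c\ell x^{1+\theta}$ if $\kappa<\lambda$, and $\mathbb E\mathcal R\ge c\ell x^2L$ if $\kappa=\lambda$. □

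**Theorem 5.3.** *For homogeneous priors and exponential censoring, as $n\to\infty$,*

$$R_n\asymp R_n^{\rm del}\asymp\max_i\varphi^i(n),\qquad
\varphi(n)=\begin{cases}(\log n)^{2+\theta}(\log\log n)^{-1-\theta},&\kappa<\lambda,\\(\log n)^4(\log\log n)^{-2},&\kappa=\lambda,\\ n^\gamma,&\kappa>\lambda.\end{cases}$$

*Proof.* Combine Propositions 5.1 and 5.2. □

**Remark 5.4.** For any nonincreasing summable discount sequence $(a_k)$, the minimal discounted regret has order $\sum_k(a_k-a_{k+1})R_k$, uniformly in the sequence. Summation by parts gives the lower bound. For the upper bound, restart the elimination strategy on blocks of length $2^j$ if some arm has $\kappa>\lambda$, and of length $2^{2^j}$ otherwise. By Theorem 5.3, its regret up to every stage $k$ is then at most $CR_k$.

### 5.4. Exact asymptotics under geometric discounting

Let responses be immediate, and give stage $k\ge1$ the weight $a^k$, where $a=u/(1+u)$. The weights sum to $u$. Let $R(u)$ be the minimal discounted regret, which is the regret of the index policy of Gittins (1979).

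Let $D_u(y)$ be the same quantity for a single arm played against a known arm that pays $y$. It is continuous in $y$, vanishes for $y\le0$, and is nondecreasing in $u$.

**Proposition 5.5.** *Let $\kappa>\lambda$. There is $c_*\in(0,\infty)$ such that, as $u\to\infty$, the measure $\nu_u(dy)=u^{-\gamma}D_u(y)\,dy$ converges in total variation to $c_*\mathbb P_{1+\gamma}(\mu\in dy)$.*

*Proof. Step 1: the total mass $|\nu_u|$ is bounded.* Always choosing the arm with the better prior mean gives $\int D_u\le u\operatorname{Var}(\mu)/2$. This settles $u\le3$.

For $u>3$, put $n=\lceil u\rceil$. If $y>3bL$, always choose the known arm. Since $(\mu-t)^+\le S(t)\mu_t$, these $y$ contribute $O(1)$ to $\int D_u$. For smaller $y$, run the elimination strategy with the intervals $J$ and $\{y\}$, restarting every $n$ stages. The restarts cost a bounded factor, because $a^n\le1/2$. Integrating (3) over $y$ and using Proposition 3.3,

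$$\int D_u(y)\,dy\le CL^3+C\sum_{m\in\mathcal D}m\,\mathbb E(w^2+x^2s^2). \tag{14}$$

By (10), this is $O(u^\gamma)$.

*Step 2: a renewal inequality.* We claim that, for a bounded stopping time $\tau$ and $u'=uH(\tau)$,

$$D_u(y)\ge\mathbb E\Big[\frac{S(\tau)}{H(\tau)}\,D_{u'}\Big(\frac{y-A_\tau}{S(\tau)}\Big)\Big]. \tag{15}$$

Use the equivalent model in which each stage has its own potential record, and condition on $\mathcal F_\tau$. Call a stage *informative* if its potential record has $T>\tau$. This happens with probability $H(\tau)$, independently of the residual path and of all earlier stages. So the conditional regret is $1/H(\tau)$ times the regret incurred at the informative stages $k_1<k_2<\cdots$.

Records at the other stages say nothing about the residual path. Informative records, shifted by $\tau$, are records from a fresh copy of the arm, because the prior is homogeneous and the censoring is memoryless. The decisions at $k_1,k_2,\dots$ thus form a randomized strategy for this copy against the known value $(y-A_\tau)/S(\tau)$, with losses multiplied by $S(\tau)$.

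It remains to handle the weights. Put $a'=\mathbb E(a^{k_1}\mid\mathcal F_\tau)=u'/(1+u')$. Reweight the law of each of the i.i.d. gaps $k_j-k_{j-1}$ by the density $a^{k_j-k_{j-1}}/a'$. This replaces the weight $a^{k_j}$ by $(a')^j$ and changes only the randomization. This proves (15).

By (8) and a change of variables, (15) says that, for Borel sets $E$,

$$\nu_u(E)\ge\mathbb E_{1+\gamma}\,\nu_{u'}\{y:A_\tau+S(\tau)y\in E\}. \tag{16}$$

For the rest of the proof we work under $\mathbb P_{1+\gamma}$. We take $\tau=\inf\{t\ge1:uH(t)\le u_0\}$ for a fixed $u_0$, so that $u'\le u_0$. The law of $u_0/u'$ depends only on $u/u_0$. As $u\to\infty$, this law is tight by (S2), and $\mathbb P_{1+\gamma}(u'=u_0)\to c_0>0$ by (S3).

*Step 3: the total mass converges.* Let $c_-$ and $c_+$ be the lower and upper limits of $|\nu_u|$. By (16), $|\nu_u|\ge\mathbb E_{1+\gamma}|\nu_{u'}|$. Let $u\to\infty$, and then let $u_0\to\infty$ along a sequence on which $|\nu_{u_0}|\to c_+$. This gives

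$$c_-\ge c_0c_++(1-c_0)c_- .$$

Hence $c_-=c_+=:c_*$. The choice $u_0=1$ gives $c_*\ge c_0|\nu_1|$, which is positive because the first stage already incurs regret.

*Step 4: the measures converge.* Among the Poisson points with $t_j\le1$, take the one with the smallest $q_j$, and call its time $U$. Let $\mathcal G$ be generated by its factor and by all the other points. Then $U$ is uniform and independent of $\mathcal G$. Given $\mathcal G$, the mean $\mu$ is an increasing bi-Lipschitz function of $U$, so it has a conditional density $f_{\mathcal G}$.

Since $\tau\ge1$, both $u'$ and $\delta(y)=S(\tau)(y-\mu_\tau)$ are $\mathcal G$-measurable. Also $A_\tau+S(\tau)y=\mu+\delta(y)$. So the right side of (16) has a density, whose $L^1$ distance from $c_*\mathbb E_{1+\gamma}f_{\mathcal G}$ is at most

$$\mathbb E_{1+\gamma}\int\|f_{\mathcal G}(\cdot-\delta(y))-f_{\mathcal G}\|_1\,\nu_{u'}(dy)+\mathbb E_{1+\gamma}\big||\nu_{u'}|-c_*\big| .$$

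As $u\to\infty$, almost surely $\tau\to\infty$ and $\delta(y)\to0$ for every $y$. Moreover $\nu_{u'}(dy)\le(u')^{-\gamma}D_{u_0}(y)\,dy$. Continuity of translation in $L^1$, dominated convergence and tightness show that the inner integral tends to zero in probability. It is bounded by Step 1, so the first term vanishes in the limit. By Step 3, the upper limit of the second term tends to zero as $u_0\to\infty$.

Thus $\nu_u$ eventually dominates a measure arbitrarily close to the claimed limit. Since the total masses converge, the proposition follows. □

**Theorem 5.6.** *Suppose that $\gamma=\max_i\gamma^i>0$, and let $c_*^i$ be the constant of Proposition 5.5 for arm $i$. Then*

$$\lim_{u\to\infty}\frac{R(u)}{u^\gamma}=\sum_{i:\,\gamma^i=\gamma}c_*^i\ \mathbb E^i_{1+\gamma}\,f^{-i}(\mu^i)\ \in(0,\infty).$$

*Proof.* Let $W^i(y)$ be the optimal payoff, divided by $u$, of arm $i$ against a known arm that pays $y$. It is convex, with derivative in $[0,1]$. By Whittle (1980), the optimal $K$-armed payoff divided by $u$ is

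$$\int_0^\infty\Big(1-\prod_i(W^i)'(y)\Big)dy .$$

That formula is stated for bounded rewards. To obtain it here, apply it to the payoffs $\min\{\mu^i,B\}$ and let $B\to\infty$. The values converge uniformly, so their derivatives converge almost everywhere. The functions $1-(W^i)'$ then converge in $L^1$ by Scheffé's lemma, because their integrals are the prior mean payoffs.

Let $P^i$ be the distribution function of $\mu^i$, and put

$$\rho_i(y)=D^i_u(y)/u=\mathbb E\max\{\mu^i,y\}-W^i(y).$$

Then $(W^i)'=P^i-\rho_i'$ and $|\rho_i'|\le1$. Also $\rho_i$ vanishes at $0$ and at $\infty$. Expanding the product and integrating the linear terms by parts,

$$\frac{R(u)}u=\int_0^\infty\Big(\prod_i(P^i-\rho_i')-\prod_iP^i\Big)dy=\sum_i\int\rho_if^{-i}\,dy+O\Big(\sum_i\int(\rho_i')^2dy\Big). \tag{17}$$

Since $W^i$ is convex and $\mu^i$ has a bounded density, for all real $\delta$,

$$0\le\rho_i(y+\delta)\le\rho_i(y)+\delta\rho_i'(y)+C\delta^2. \tag{18}$$

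Minimizing over $\delta$ gives $(\rho_i')^2\le C\rho_i$.

Put $\varepsilon=u^{\gamma-1}$. If $\gamma^i<\gamma$, then $\int\rho_i=o(\varepsilon)$. This follows from (14), which holds for every $\kappa$, together with (10) or with (6) and (7). Such arms are therefore negligible in (17).

If $\gamma^i=\gamma$, then $\rho_i/\varepsilon$ converges in $L^1$ by Proposition 5.5. This gives the stated limit for the linear term. For the quadratic term, fix $z>0$ and apply (18) with $\delta=\pm z\sqrt\varepsilon$:

$$\frac{|\rho_i'(y)|}{\sqrt\varepsilon}\le\max_\pm\frac{|\rho_i(y\pm z\sqrt\varepsilon)-\rho_i(y)|}{z\varepsilon}+Cz .$$

The first term on the right tends to zero in $L^1$, and $z$ is arbitrary. So $(\rho_i')^2/\varepsilon\to0$ in measure. It is dominated by $C\rho_i/\varepsilon$, which converges in $L^1$. Hence $\int(\rho_i')^2=o(\varepsilon)$.

The limit is positive and finite by the bounds on $f^{-i}$. □

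## 6. Applications

### 6.1. Dirichlet arms

The continuous example of Peluso, Mira and Muliere (2017, Section 6.2) has two Dirichlet arms, whose base measures are exponential with means 10 and 12. Suppose that both arms are censored at exponential times with mean $z$. By Corollary 4.4, the regret is polylogarithmic for $z\ge12$. For $z<12$ it is $n^{1-z/12}$, up to logarithmic factors. Halving the mean censoring time from 12 to 6 thus raises the price of learning from polylogarithmic to about $\sqrt n$.

### 6.2. Homogeneous beta-Stacy arms

For constant $\beta$ we have $\Phi(r)=\lambda\beta\{\psi(\beta+r)-\psi(\beta)\}$, where $\psi$ is the digamma function. Take identical arms with $\beta=1$.

- At $\kappa/\lambda=2-2\log2$, about 38% censoring, $R_n\asymp(\log n)^{5/2}(\log\log n)^{-3/2}$.
- At $\kappa/\lambda=16/3-4\log2$, about 72% censoring, $R_n\asymp\sqrt n$.

As $\beta\to\infty$, $\Phi(r)\to\lambda r$ and $\gamma\to2p-1$. As $\beta\to0$, $\Phi(r)\to\lambda$ and $\gamma\to2-1/p$. So neither exponent in Corollary 4.4(b) can be improved. The strength of the prior changes the exponent, but it does not move the transition.

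### 6.3. Missing responses and complete follow-up

If $G^i(t)\ge g>0$ for all $i$ and $t$, then $V_n\le Kb/g$, and the regret is at most $C(\log n)^4/g$. This covers responses that are missing completely at random. In the long run, losing 99% of the responses outright is therefore far cheaper than censoring 51% of them at a constant rate.

For the same reason, following a fixed random fraction of the subjects until death restores polylogarithmic regret. In contrast, a fixed upper limit on follow-up makes the regret linear, by Proposition 4.2.

## 7. Conclusions and further directions

Censoring changes the order of magnitude of the price of learning in Bayesian nonparametric bandits. With constant hazards, the price becomes polynomial exactly when censoring is a priori more likely than death on some arm. For the priors considered here, delay does not move this transition.

Several questions remain open. Theorem 4.3 leaves a logarithmic gap for priors that are not homogeneous, including the Dirichlet process. The constant $c_*$ is defined through a one-armed problem, and we have no closed form for it. Our assumptions also exclude discrete beta-Stacy processes, heavy-tailed base measures and censoring that depends on the lifetime.

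## Appendix

*Proof of Lemma 2.2.* For $\delta\le1/2$, call a Poisson point *large* if $q\le1-\delta$, and *small* otherwise.

(a) Take $\delta=1/(4b^2z)$. By (R1) and (R2), large points arrive at rate at most $b\{2+b\log(1/\delta)\}$. So there is none in $(t,t+z]$ with probability at least $\exp(-Cz\log2z)$. The sum of $1-q_j$ over the small points in this interval has mean at most $b^2\delta z=1/4$. Independently of the large points, it is therefore at most $1/2$ with probability at least $1/2$. Now use $\prod q_j\ge1-\sum(1-q_j)$.

(b) Adding a point $(t,q)$ changes $\mu$ into $(1-q)A_t+q\mu$. Let $\chi\ge0$ be integrable.

For the upper bound, take $\delta=1/(8b^3)$. Large points then arrive at rate at least $7/(8b)$. Let $\sigma$ be the time of the first one, and let $S^\circ$ be the product over the small points. Then $S^\circ$ is independent of $\sigma$, and $\mathbb E[1/S^\circ(t)]\le e^{2b^2\delta t}=e^{t/(4b)}$. The Mecke formula, applied to the first large point, gives

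$$\mathbb E\chi(\mu)=\int_0^\infty\!\!\int_0^{1-\delta}\frac{\lambda(t)\pi_t(q)}{1-q}\,\mathbb E\big[\chi((1-q)A_t+q\mu);\ \sigma>t\big]\,dq\,dt .$$

For $t\in[j,j+1]$ with $t<\sigma$, the argument of $\chi$ increases in $t$ at rate at least $\delta S^\circ(j+1)$. Replace $\pi_t$ by its majorant from (R3), and integrate first in $t$. This yields

$$\mathbb E\chi(\mu)\le\frac{b^2}{\delta^2}\,\|\chi\|_1\sum_{j\ge0}e^{-7j/(8b)}e^{(j+1)/(4b)}\le C\|\chi\|_1 .$$

For the lower bound, note that the jumps $S(t_j-)(1-q_j)$ sum to at most 1. The Mecke formula therefore gives

$$\mathbb E\chi(\mu)\ge\int_0^{1/(2B)}\!\!\int_0^1\lambda(t)\pi_t(q)\,\mathbb E\big[S(t)\,\chi((1-q)A_t+q\mu)\big]\,dq\,dt .$$

By (a) and Markov's inequality, the event $\{S(4B)\ge1/2,\ \mu\le B'\}$ has probability at least $c(B)$, for a suitable $B'=B'(b,B)$. On it, $\mu\ge2B$. So $y=(1-q)A_t+q\mu$ covers $[1/B,B]$ as $q$ varies. On that range, $q\ge1/(2BB')$ and $dq\ge dy/B'$. By (R1) and (R2), $\mathbb E\chi(\mu)\ge c(B)\int_{1/B}^B\chi(y)\,dy$. □
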